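\documentclass[a4paper]{siamltex}

\usepackage{amsmath,amssymb,amsfonts}

\newtheorem{remark}{Remark}
\newcommand{\N}{\mathbb N}
\newcommand{\Z}{\mathbb Z}
\newcommand{\one}{\mathbf 1}
\newcommand{\QT}{\mathcal{QT}}
\newcommand{\wt}{\widetilde}
\newcommand{\eps}{\epsilon}

\begin{document}
\title{Undecidability for Quasi-Toeplitz Generators with Applications to Random Walks with Bounded Jumps in Two and Three Dimensions}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
By a walk we mean a Markov chain on $\N^d$ whose generator is a banded $d$-level quasi-Toeplitz matrix with scalar entries: the jumps are bounded by an integer $r$, and the rates do not depend on a coordinate once it is at least $r$. The walk is elliptic if all unit steps have positive rate. We construct elliptic walks, arbitrarily close to a two-node Jackson network, whose stationary distribution is a product form plus the record of a prescribed computation. Each of the following consequences holds within one fixed family of elliptic walks, with fixed $r$, the input being one or two rational numbers. In the quarter plane it is undecidable whether the stationary probability of the origin equals a given rational number, and whether the stationary generating function is rational. In the octant, no algorithm that always terminates separates the positive recurrent walks from the transient ones. For the Quasi-Birth-and-Death equation $A_1X^2+A_0X+A_{-1}=0$ of a walk in the octant, it is undecidable whether the minimal nonnegative solution is quasi-Toeplitz. When it is, the size of a banded quasi-Toeplitz approximation within $1/5$ in the infinity norm has no computable bound. Our value of $r$ is large, and unmodulated walks with unit jumps are not covered.
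\end{abstract}

\section{Introduction}
Many queueing systems are random walks on $\N^d$ whose rates depend on the position only near the boundary. Their generators are multilevel Toeplitz matrices up to boundary corrections. If one coordinate, the level, moves by unit steps, the walk is a Quasi-Birth-and-Death (QBD) process \cite{lr} with generator
\begin{equation}\label{eq:qbd}
\mathcal Q=\begin{bmatrix}\widehat A_0&A_1\\
A_{-1}&A_0&A_1\\
&A_{-1}&A_0&A_1\\
&&\ddots&\ddots&\ddots\end{bmatrix},
\end{equation}
where the blocks are infinite matrices indexed by the remaining coordinates. One wants to know whether the walk is stable, what its stationary distribution $\pi$ is, and what structure is inherited by the minimal nonnegative solution $G$ of
\begin{equation}\label{eq:qme}
A_1X^2+A_0X+A_{-1}=0.
\end{equation}

In the quarter plane, when the downward jumps have size one, $\pi$ can be obtained from a boundary value problem \cite{cb}, \cite{fim}. An approach to arbitrary bounded jumps is proposed in \cite{fr}. Stability criteria in dimensions two and three go back to Malyshev and Menshikov \cite{mm}, \cite{fmm}; see \cite{zachary}, \cite{ozawa} for planar walks with wide boundary layers or with modulation. These criteria involve the signs of drifts averaged over induced chains of lower dimension. On the numerical side, Bini, Massei and Meini \cite{bmm} introduced an approximate arithmetic of quasi-Toeplitz matrices, used it to solve \eqref{eq:qme} for walks in the quarter plane, and asked whether $G$ is itself quasi-Toeplitz. Sufficient conditions and further algorithms are given in \cite{bmmr}, \cite{bmmeng}.

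It is natural to hope for an exact solution of every walk with bounded jumps in the quarter plane, and for an effective stability test and an effective structure theory of $G$ in the octant. Here we prove that none of these exists. The obstruction is present among {\em elliptic} walks, that is, walks where every unit step has positive rate, with no modulating chain and with a fixed bound on the jumps.

Our starting point is a walk with a geometric product-form distribution $\sigma$, for instance a two-node Jackson network \cite{jackson}. Given any program, we perturb the rates by an arbitrarily small amount, allowing longer jumps, so that $\pi-\sigma$ is exactly a damped record of the execution of the program (Theorems \ref{thm:real} and \ref{thm:machine}). The perturbed rates are rational functions of a parameter $t$, and only the boundary rates depend on it.

Two results for the quarter plane follow. There is one such family for which no algorithm decides, given rational $t$ and $s$, whether $\pi_t(0,0)=s$ (Theorem \ref{thm:sign}). Moreover, the exactly solvable members of a family can form any recursively enumerable set of rational parameters. For these parameters $\pi_t$ agrees with $\sigma$ outside a finite set, while for all the others its boundary generating function satisfies no algebraic differential equation (Theorem \ref{thm:nature}). Thus an effective classification of generating functions, in the spirit of the one developed for counting walks with small steps \cite{dhrs}, is impossible for stationary distributions with large steps.

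In the octant we obtain a two-parameter family whose positive recurrent members and transient members are recursively inseparable. In the same family it is undecidable whether $G$ is quasi-Toeplitz (Theorem \ref{thm:octant}). This also limits approximate methods. Neither the size of a banded quasi-Toeplitz approximation of $G$ with a fixed accuracy, nor the number of levels that carry half of the stationary mass, has a computable bound (Theorem \ref{thm:size}).

The closest earlier results are due to Gamarnik, who proved that stability \cite{gam1} and the exact computation of stationary probabilities \cite{gam2} are undecidable for walks in $\N^d$. There $d$ is part of the input, and the paths of the walk execute a counter machine whose control is stored in additional coordinates. Likewise, a walk modulated by an arbitrary finite control is a probabilistic counter automaton \cite{ewy}, and two counters are universal \cite{minsky}. Such simulations require most transitions to be forbidden. In our walks the paths execute nothing, and the computation takes place in the balance equations.

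Some ingredients are borrowed. The encoding of programs by maps that are affine on residue classes is due to Minsky \cite{minsky} and Conway \cite{conway}. Hiding a small signed signal in a positive background goes back to Turakainen \cite{tura}. Machines were used to produce wild generating functions by Garrabrant and Pak \cite{gp}, and the interpolation in Theorem \ref{thm:sign} is in the style of St\"ackel \cite{stackel}. The new step is a factorization of the generator in the quasi-Toeplitz algebra, which removes the finite control and keeps the rates nonnegative.

Section \ref{sec:prel} collects definitions and known facts. Section \ref{sec:real} constructs generators with a prescribed stationary distribution. Section \ref{sec:comp} encodes computations and treats the quarter plane. Section \ref{sec:qbd} deals with the octant and with equation \eqref{eq:qme}, and Section \ref{sec:conc} lists what remains open.

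\section{Notation and preliminaries}\label{sec:prel}
Let $\N=\{0,1,\ldots\}$ and let $\mathbb T$ be the unit circle. For $x\in\Z^d$ we write $|x|=\max_k|x_k|$ and $z^x=z_1^{x_1}\cdots z_d^{x_d}$. The unit vectors of $\Z^d$ are $e_1,\ldots,e_d$, and $\one$ is the column vector of all ones. We set $\|A\|_\infty=\sup_x\sum_y|A(x,y)|$, so that $\|uA\|_1\le\|u\|_1\|A\|_\infty$ for a row vector $u$. For $a(z)=\sum_va_vz^v$ we set $\|a\|_{\mathcal W}=\sum_v|a_v|$.

\begin{definition}
A real matrix $A$ indexed by $\N^d$ is {\em banded quasi-Toeplitz (BQT)} of width $r\ge1$ if $A(x,y)=0$ for $|x-y|>r$ and
\[
A(x+e_k,y+e_k)=A(x,y)\quad\hbox{whenever }x_k\ge r,\qquad k=1,\ldots,d.
\]
Its {\em symbol} is $a(z)=\sum_yA(x,y)z^{y-x}$, where $x$ is any point with all coordinates at least $r$. We denote by $\QT$ the closure of the BQT matrices in the norm $\|\cdot\|_\infty$, and call its elements {\em quasi-Toeplitz}.
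\end{definition}

A BQT matrix is described by finitely many numbers. For $d=1$ it is a banded Toeplitz matrix plus a correction of finite support, which is the storage format of \cite{bmm}, and $\QT$ is the class with decaying corrections studied in \cite{bmmr}. The basic algebraic property carries over to every $d$.

\begin{lemma}\label{lem:alg}
If $A,B$ are BQT of widths $r,r'$ and symbols $a,b$, then $AB$ is BQT of width $r+r'$ and symbol $ab$. The symbol extends to an algebra homomorphism on $\QT$ such that $\|a\|_{\mathcal W}\le\|A\|_\infty$. For $A\in\QT$, the sum of the row of index $(n,\ldots,n)$ tends to $a(1,\ldots,1)$ as $n\to\infty$.
\end{lemma}
\begin{proof}
If $x_k\ge r+r'$, every index $x'$ with $A(x,x')\ne0$ has $x'_k\ge r'$. Hence $\sum_{x'}A(x,x')B(x',y)$ is unchanged when $x$ and $y$ are shifted by $e_k$. If all the coordinates of $x$ are at least $r+r'$, this sum is the convolution of the coefficients of $a$ and $b$. For a BQT matrix the coefficients of $a$ are the entries of any row far from the boundary. This gives the inequality and the limit, and all the properties pass to the closure.
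\end{proof}

A {\em walk} in $\N^d$ is a BQT matrix $Q$ with nonnegative off-diagonal entries and $Q\one=0$. We identify it with the continuous-time Markov chain that it generates. It is {\em elliptic} if $Q(x,y)>0$ whenever $y-x=\pm e_k$ for some $k$. An elliptic walk is irreducible.

\begin{lemma}\label{lem:inv}
Let $Q$ be an elliptic walk and let $\pi\in\ell^1$ be a real row vector with $\pi Q=0$ and $\pi\one=1$. Then $Q$ is positive recurrent and $\pi$ is its stationary distribution.
\end{lemma}
\begin{proof}
For large $\Lambda$ the matrix $P=I+Q/\Lambda$ is stochastic and irreducible, and $\pi P=\pi$. The negative part of $\pi$ satisfies $\pi^-\le\pi^-P$. Both sides have the same sum, so they are equal. By irreducibility $\pi^-$ is either zero or positive everywhere, and the latter contradicts $\pi\one=1$. Thus $\pi$ is an invariant probability vector.
\end{proof}

Throughout the paper we fix $\delta>0$, rational numbers $\rho_1,\rho_2\in(0,1)$, and a walk $Q^\circ$ in $\N^2$ with rational entries such that
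\[
\sigma Q^\circ=0,\qquad\sigma(x)=(1-\rho_1)(1-\rho_2)\rho_1^{x_1}\rho_2^{x_2}.
\]
Any stable two-node Jackson network with rational data and positive loads will do.

\begin{definition}
An {\em admissible family} is a family $Q_t$, $t\in[0,1]$, of positive recurrent elliptic walks in $\N^2$ with a common width and a common symbol, such that $\|Q_t-Q^\circ\|_\infty\le\delta$ and the entries are rational functions of $t$, with rational coefficients and no poles in $[0,1]$. The stationary distribution of $Q_t$ is denoted by $\pi_t$.
\end{definition}

A set is {\em recursively enumerable} if some algorithm lists its elements. Two disjoint sets are {\em recursively inseparable} if no algorithm terminates on every input, accepts all elements of the first set and rejects all elements of the second. There exist two disjoint recursively enumerable sets of positive integers that are recursively inseparable \cite{rogers}.

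A power series $f(\zeta)$ is {\em differentially transcendental} if $P(\zeta,f,f',\ldots,f^{(l)})\ne0$ for every $l$ and every nonzero complex polynomial $P$. This property is preserved by adding a rational function. We will use the following gap theorem.

\begin{theorem}[Lipshitz and Rubel \cite{lipru}]\label{thm:gap}
If $c_k\ne0$ for all $k$ and $n_{k+1}/n_k\to\infty$, then $\sum_{k\ge1}c_k\zeta^{n_k}$ is differentially transcendental.
\end{theorem}

\section{Generators with a prescribed stationary distribution}\label{sec:real}
In this section we show that the resolvents of certain block matrices can be embedded in the stationary distributions of scalar walks.

Let $\Omega=\N^2\times\{0,\ldots,m-1\}$, and call the last component the {\em mode}. A matrix indexed by $\Omega$ is {\em block BQT} if each of its $m^2$ blocks, one for each pair of modes, is BQT. Its symbol is an $m\times m$ matrix. Consider the injective map
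\[
\iota:\Omega\to\N^2,\qquad\iota(x,h)=mx+(h,h).
\]
For a row vector $u$ on $\Omega$, let $\wt u$ be the row vector on $\N^2$ that equals $u(x,h)$ at $\iota(x,h)$ and vanishes outside $\iota(\Omega)$.

The mode is written in both coordinates. Near either axis it can therefore be read from the coordinate that is small. Far from the axes it cannot be read, but there is no need to read it if the symbol is scalar.

\begin{lemma}\label{lem:scalar}
Let $K\ge0$ be block BQT of width $r_0$, with symbol $k(z)I_m$ for a scalar function $k$. There is a BQT matrix $N\ge0$ on $\N^2$, of width $r=m(r_0+1)$ and symbol $k(z_1^m,z_2^m)$, such that $\|N\|_\infty\le\|K\|_\infty$ and
\[
\wt uN=\widetilde{uK}\qquad\hbox{for all }u\in\ell^1(\Omega).
\]
Each entry of $N$ is zero or an entry of $K$, in a position that does not depend on $K$.
\end{lemma}
\begin{proof}
Given $y\in\N^2$, set $x=(\lfloor y_1/m\rfloor,\lfloor y_2/m\rfloor)$ and $h=\min(y_1,y_2)\bmod m$. Define the row $y$ of $N$ by
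\[
N\bigl(y,\;y+\iota(x',h')-\iota(x,h)\bigr)=K\bigl((x,h),(x',h')\bigr),\qquad(x',h')\in\Omega,
\]
discarding the targets outside $\N^2$ and setting the other entries to zero. If $y\in\iota(\Omega)$, then $y=\iota(x,h)$ and the targets are the points $\iota(x',h')$. This proves the identity. The norm bound is clear, and all jumps have size at most $mr_0+m-1<r$.

Now let $y_1\ge r$, and compare the rows $y$ and $y+e_1$. For both of them $x_1\ge r_0$. If $y_2<mr_0$, they have the same $h$ and the same $x_2$, hence the same jumps with the same values. If $y_2\ge mr_0$, both are given by the symbol of $K$. Then only $h'=h$ occurs, the jumps are $m(x'-x)$, and their values do not depend on $h$. In either case a target is discarded only when its second coordinate is negative, and this happens for both rows or for neither. The case $y_2\ge r$ is symmetric.
\end{proof}

We can now prove the main result of this section.

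\begin{theorem}\label{thm:real}
Let $M=M_0+tM_1$, where $M_0,M_1\ge0$ are block BQT with rational entries. Assume that the symbol of $M$ is $\mathrm{diag}(z^{v_0},\ldots,z^{v_{m-1}})$ for all $t$, where $v_h\in\Z^2$. Let $u_0$ be a rational row vector on $\Omega$ with finite support such that $u_0M^l\one=0$ for all $l\ge0$ and all $t\in[0,1]$. Then, for every sufficiently small rational $\eps>0$, there is an admissible family with
\[
\pi_t=\sigma+\eps\,\wt u,\qquad u=\sum_{l\ge0}(-\eps)^lu_0M^l.
\]
Its width does not depend on $\eps$ or $\delta$.
\end{theorem}
\begin{proof}
All the $O(\eps)$ estimates below are uniform in $t\in[0,1]$. Take $\eps\|M\|_\infty\le1/2$ for all such $t$. Then $u\in\ell^1$, $u\one=0$ and $u(I+\eps M)=u_0$. Set $\pi=\sigma+\eps\wt u$, so that $\pi\one=1$.

We first make the symbol scalar. For $v\in\Z^2$ let $S_v$ be the BQT matrix on $\N^2$ with $S_v(x,y)=1$ if $y=x+v$ and $S_v(x,y)=0$ otherwise. Let $C$ be the block diagonal matrix whose block $h$ is $\prod_{h'\ne h}(I+\eps S_{v_{h'}})$, with the factors in any fixed order. By Lemma \ref{lem:alg}, the matrix
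\[
K=(I+\eps M)C-I
\]
is block BQT with symbol $\bigl(\prod_h(1+\eps z^{v_h})-1\bigr)I_m$. It is nonnegative, its norm is $O(\eps)$, and its width does not depend on $\eps$ or $t$. Let $N$ be the matrix given by Lemma \ref{lem:scalar}, and let $r$ be its width. With $c=u_0C$ we have $u(I+K)=c$, hence $\wt u(I+N)=\wt c$. The entries of $\wt c$ are bounded, and its support lies in a finite set independent of $\eps$ and $t$.

Next, set $\nu=\pi(I+N)=\sigma+\sigma N+\eps\wt c$. With $\rho=(\rho_1,\rho_2)$ we have
\[
\frac{\nu(y)}{\sigma(y)}=1+\sum_x\rho^{x-y}N(x,y)+\eps\,\frac{\wt c(y)}{\sigma(y)}.
\]
The right-hand side is $1+O(\eps)$ uniformly in $y$. The sum over $x$ is unchanged when $y$ is replaced by $y+e_k$, provided that $y_k\ge2r$, and the last term has finite support. Therefore, for small $\eps$, the matrix $D=\mathrm{diag}(\sigma(y)/\nu(y))$ is BQT and has a positive diagonal. The matrix $F=(I+N)D$ satisfies
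\begin{equation}\label{eq:F}
\pi F=\sigma,\qquad F\ge0,\qquad\|F-I\|_\infty=O(\eps),
\end{equation}
and $F(x,y)=0$ for $|x-y|>r$.

Finally, let $J$ be the walk with rates $J(x,y)=\min(1,\rho^{y-x})$ for $0<|x-y|\le r$, and no other jumps. For these pairs $\sigma(x)J(x,y)=\min(\sigma(x),\sigma(y))$ is symmetric, so $\sigma J=0$. Fix a rational $\theta>0$, independent of $\eps$, with $\theta\|J\|_\infty\le\delta/2$, and define
\[
Q'=Q^\circ+\theta J,\qquad Q_t=FQ'.
\]
Then $Q_t$ is BQT, $Q_t\one=0$, and $\pi Q_t=\sigma Q'=0$. Moreover $\|Q_t-Q'\|_\infty=O(\eps)$, so that $\|Q_t-Q^\circ\|_\infty\le\delta$ for small $\eps$.

It remains to check the signs. If $0<|x-y|\le r$, then $Q'(x,y)\ge\theta(\rho_1\rho_2)^r$, so $Q_t(x,y)>0$ for small $\eps$. If $|x-y|>r$, then
\[
Q_t(x,y)=\sum_{|x'-x|\le r}F(x,x')Q'(x',y)
\]
involves only off-diagonal entries of $Q'$, and is nonnegative by \eqref{eq:F}. Thus $Q_t$ is an elliptic walk, and $\pi$ is its stationary distribution by Lemma \ref{lem:inv}.

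The entries of $N$ and $\nu$ are polynomials in $t$ with rational coefficients, and $\nu>0$ on $[0,1]$. The symbols of $N$ and $D$ do not depend on $t$, and the widths of $N$, $D$ and $Q'$ do not depend on $t$, $\eps$ or $\delta$. Hence the family is admissible.
\end{proof}

\section{Computations in the quarter plane}\label{sec:comp}
A matrix $M$ as in Theorem \ref{thm:real} describes a particle that moves along straight lines and changes direction only near the axes. We show that such a particle can execute any program, and we draw the consequences for $\pi_t$.

\subsection{Machines}
We use a model with one integer register and a two-dimensional weight.

\begin{definition}
A {\em machine} consists of a finite set of states, containing two distinguished states $q_0$ and $q_*$, an integer $b\ge2$, and a finite set of {\em rules} $(q,j,a,c,q',W)$. Here $q,q'$ are states, $0\le j<b$, $a,c\in\N$, and $W$ is a $2\times2$ matrix with entries in $\{0,1,-1,t\}$. For every $k\in\N$, this rule allows the {\em step}
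\[
(q,\,bk+j)\longrightarrow(q',\,ak+c),\qquad\hbox{of cost }k+1.
\]
A {\em run} $\gamma$ is a finite, possibly empty, sequence of rules that can be applied in turn starting from $(q_0,1)$. Its cost $\kappa(\gamma)$ is the sum of the costs of its steps. Its {\em weight} is the row vector $w(\gamma)=(w_1(\gamma),w_2(\gamma))=(1,0)W_1\cdots W_l$, where $W_1,\ldots,W_l$ are the matrices of its rules.
\end{definition}

Several rules, or none, may apply to a given pair $(q,n)$. For $n\in\N$ let $\Gamma_n$ be the set of runs ending at $(q_*,n)$, and set
\[
f_n(t)=\sum_{\gamma\in\Gamma_n}\eps^{2\kappa(\gamma)}w_2(\gamma).
\]

\begin{theorem}\label{thm:machine}
For every machine there is an integer $m$ such that, for every sufficiently small rational $\eps>0$, there is an admissible family with the following properties for all $t\in[0,1]$.
\begin{itemize}
\item[\rm(i)] For every $L\in\N$, $\sum_{\gamma:\,\kappa(\gamma)\ge L}\eps^{2\kappa(\gamma)}|w_2(\gamma)|\le4^{1-L}$.
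\item[\rm(ii)] The generating function of $\pi_t$ on the horizontal axis is
\[
\sum_{i\ge0}\pi_t(i,0)\zeta^i=\frac{\sigma(0,0)}{1-\rho_1\zeta}+\eps\sum_{n\ge0}f_n(t)\zeta^{mn}.
\]
\item[\rm(iii)] If only finitely many runs have nonzero weight at $t$, then $\pi_t-\sigma$ has finite support.
\end{itemize}
\end{theorem}
\begin{proof}
Write each matrix $W$ as $W^+-W^-$, where $W^\pm$ have entries in $\{0,1,t\}$, and set
\[
\widehat W=\begin{bmatrix}W^+&W^-\\W^-&W^+\end{bmatrix},\qquad\hbox{so that}\quad(w,-w)\widehat W=(wW,-wW).
\]
Call {\em control} either a state or a rule. Consider the directed graph whose vertices are the pairs formed by a point of $\N^2$ and a control. Its edges are the following, for every state $q$, every rule $\lambda=(q,j,a,c,q',W)$ and all $n,k\in\N$:
\[
\begin{array}{lll}
{\rm(a)}&((n,k),q)\to((n-b,k+1),q)&\hbox{if }n\ge b,\\
{\rm(b)}&((j,k),q)\to((c,k),\lambda),\\
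{\rm(c)}&((n,k),\lambda)\to((n+a,k-1),\lambda)&\hbox{if }k\ge1,\\
{\rm(d)}&((n,0),\lambda)\to((n,0),q').
\end{array}
\]
Label the edges (d) with $\widehat W$ and the others with $I_4$. Let $M$ be the adjacency matrix with these $4\times4$ blocks. A mode is a control together with an index in $\{1,2,3,4\}$. We number the $m$ modes so that $(q_*,3)$ has number $0$.

The matrix $M$ is block BQT. The edges (b) and (d) start near an axis and do not contribute to the symbol. So the symbol is diagonal, with entry $z^{(-b,1)}$ for a state and $z^{(a,-1)}$ for a rule. Let $u_0$ be equal to $(1,0,-1,0)$ at the vertex $((1,0),q_0)$ and zero elsewhere.

A path leaving $((bk+j,0),q)$ must follow $k$ edges (a), one edge (b) that selects an applicable rule, $k$ edges (c), and one edge (d). It then stands at $((ak+c,0),q')$, having simulated one step with $2(k+1)$ edges. Hence the paths from the initial vertex to $((n,0),q)$ correspond bijectively to the runs $\gamma$ ending at $(q,n)$, and have length $2\kappa(\gamma)$. Every other path from the initial vertex consists of a run followed by an unfinished step, and each run has finitely many such extensions.

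The vector $u_0M^l$ is a sum over the paths of length $l$. Each path contributes, at its endpoint, the vector $(w,-w)$, where $w$ is the weight of its completed run. Thus $u_0M^l\one=0$, and Theorem \ref{thm:real} applies. The same expansion proves (iii).

Since $M\ge0$, the $\ell^1$ norms of the contributions of length $l$ add up to at most $\|u_0\|_1\|M\|_\infty^l=2\|M\|_\infty^l$. As $\eps\|M\|_\infty\le1/2$, the sum in (i) is at most $\sum_{l\ge2L}2^{1-l}=4^{1-L}$.

Lastly, $\iota(x,h)$ lies on the horizontal axis exactly when $h=0$ and $x=(n,0)$. In that case $\iota(x,h)=(mn,0)$ and $u(x,h)=f_n(t)$. This proves (ii).
\end{proof}

\subsection{Programs}
A counter program has finitely many counters $\nu_1,\ldots,\nu_l$, initially zero. An instruction either adds one to a counter, or branches according to whether a counter is positive and, if it is, subtracts one from it. Such programs can evaluate every computable function \cite{minsky}.

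A counter program is turned into a machine as follows. The states are the instructions. The register holds $n=\prod_iP_i^{\nu_i}$, where $P_i$ is the $i$th prime, and $b=\prod_iP_i$. Let $n=bk+j$. The choice $(a,c)=(P_ib,P_ij)$ adds one to $\nu_i$. We have $\nu_i>0$ exactly when $P_i$ divides $j$, and then $(a,c)=(b/P_i,j/P_i)$ subtracts one. The choice $(a,c)=(b,j)$ leaves the counters unchanged. All these rules have $W=I$.

By attaching other matrices $W$ to the rules with $(a,c)=(b,j)$, we may also use the instructions
\[
w_2\leftarrow0,\qquad w_2\leftarrow tw_2,\qquad w_2\leftarrow w_2\pm w_1,\qquad w_1\leftarrow w_2.
\]
They have no influence on the flow of the program. If the coefficients of a polynomial $\varphi\in\Z[t]$ are encoded in the counters, then Horner's rule performs the assignment $w_2\leftarrow\varphi(t)w_1$.

\subsection{The probability of the origin}
We first show that $\pi_t(0,0)$ can be prescribed with great freedom as a function of $t$.

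\begin{lemma}\label{lem:poly}
Let $\varphi_1,\varphi_2,\ldots$ be a computable sequence in $\Z[t]$. There are an admissible family and a computable sequence of positive rational numbers $\alpha_k$ such that, for $t\in[0,1]$,
\[
\pi_t(0,0)=\sigma(0,0)+\sum_{k\ge1}\alpha_k\varphi_k(t),\qquad\sum_{k\ge1}\alpha_k|\varphi_k(t)|<\sigma(0,0).
\]
Given a rational $t$, the number $\pi_t(0,0)$ can be computed to any prescribed accuracy.
\end{lemma}
\begin{proof}
Consider the program that, for $k=1,2,\ldots$, computes $\varphi_k$, performs $w_2\leftarrow\varphi_k(t)w_1$ while keeping $w_1=1$, and passes once through a marked instruction. At the marked instruction add, for every $j$, a second rule with $a=c=0$, $W=I$ and target $q_*$. Let no rule leave $q_*$.

The runs ending in the state $q_*$ are then $\gamma_1,\gamma_2,\ldots$, one for each $k$. They all end at $(q_*,0)$, and $w_2(\gamma_k)=\varphi_k(t)$. The cost $\kappa(\gamma_k)$ does not depend on $t$ and is found by executing the program. Apply Theorem \ref{thm:machine} with $4\eps<\sigma(0,0)$, and set $\alpha_k=\eps^{2\kappa(\gamma_k)+1}$. The identity is (ii) at $\zeta=0$, and the inequality follows from (i) with $L=0$. The runs of cost less than $L$ form a finite computable list, so (i) also gives the last claim.
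\end{proof}

\begin{theorem}\label{thm:sign}
There is an admissible family such that $p(t)=\pi_t(0,0)$ has the following properties, where $(t,s)$ ranges over the rational pairs with $0\le t\le1$ and $s>0$.
\begin{itemize}
\item[\rm(i)] The number $p(t)$ can be computed to any prescribed accuracy.
\item[\rm(ii)] The sets $\{(t,s):p(t)>s\}$ and $\{(t,s):p(t)<s\}$ are recursively inseparable.
\item[\rm(iii)] It is undecidable whether $p(t)=s$.
\end{itemize}
\end{theorem}
\begin{proof}
Let $\mathcal A,\mathcal B$ be disjoint, recursively enumerable and recursively inseparable sets of positive integers. List their union effectively and without repetitions as $n_1,n_2,\ldots$. Put $\chi_k=1$ if $n_k\in\mathcal A$ and $\chi_k=-1$ if $n_k\in\mathcal B$. Apply Lemma \ref{lem:poly} to
\[
\varphi_k(t)=\chi_k\prod_{1\le l\le k,\ l\ne n_k}(lt-1)^2.
\]
This gives (i). Fix $n\ge1$. If $n_k=n$, then $\varphi_k(1/n)$ is nonzero and has the sign of $\chi_k$. If $n_k\ne n$ and $k\ge n$, then $\varphi_k(1/n)=0$. The number
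\[
s_n=\sigma(0,0)+\sum_{k<n,\ n_k\ne n}\alpha_k\varphi_k(1/n)
\]
is rational, positive, and computable from $n$. The difference $p(1/n)-s_n$ equals $\alpha_k\varphi_k(1/n)$ if $n=n_k$ for some $k$, and is zero otherwise. So it is positive for $n\in\mathcal A$ and negative for $n\in\mathcal B$, which proves (ii).

If equality were decidable, we could test it first and, when it fails, find the sign of $p(t)-s$ by means of (i). This contradicts (ii).
\end{proof}

\subsection{The nature of the generating function}
The next result shows that the exactly solvable members of a family need not follow any recognizable pattern.

\begin{theorem}\label{thm:nature}
Let $\mathcal A$ be any recursively enumerable set of rational numbers in $[0,1]$. There is an admissible family such that:
\begin{itemize}
\item[\rm(i)] for $t\in\mathcal A$, the vector $\pi_t-\sigma$ has finite support, so that $\sum_x\pi_t(x)z^x$ is rational;
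\item[\rm(ii)] for all other $t\in[0,1]$, the series $\sum_i\pi_t(i,0)\zeta^i$ is differentially transcendental.
\end{itemize}
In particular, for a suitable family it is undecidable, given a rational $t$, whether $\sum_x\pi_t(x)z^x$ is rational. It is also undecidable whether $\sum_i\pi_t(i,0)\zeta^i$ is algebraic, D-finite, or differentially transcendental.
\end{theorem}
\begin{proof}
Choose a computable sequence of fractions $a_k/b_k$ whose terms in $[0,1]$ are exactly the elements of $\mathcal A$. To do so, insert the value $2$ whenever a step of the enumeration produces nothing. At stage $k=1,2,\ldots$, the program performs $w_2\leftarrow(b_kt-a_k)w_1$ and then $w_1\leftarrow w_2$. It sets the counters to $(k^2,0,\ldots,0)$, passes once through $q_*$, recovers $k$, and starts the next stage. Apply Theorem \ref{thm:machine} to this machine.

The runs are the initial segments of a single infinite computation. Exactly one of them ends at $(q_*,2^{k^2})$, for each $k\ge1$, and no other run ends in the state $q_*$. Both components of its weight are equal to $\prod_{l\le k}(b_lt-a_l)$.

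If $t\in\mathcal A$, the weight is zero from some stage on, and Theorem \ref{thm:machine}(iii) gives (i). Otherwise $f_n(t)\ne0$ exactly for $n=2^{k^2}$, $k\ge1$, and (ii) follows from Theorem \ref{thm:machine}(ii) and Theorem \ref{thm:gap}. For the last claims, take $\mathcal A$ undecidable.
\end{proof}

\section{Stability and quadratic matrix equations in the octant}\label{sec:qbd}
Let $Q_t$ be an admissible family, let $p(t)=\pi_t(0,0)$, and let $s>0$. We add a third queue with arrival rate $2s$. Its service rate is $s+1$ while the first two queues are both empty, and $s$ otherwise. Taking this queue as the level, we get the generator $\mathcal Q_{t,s}$ of the form \eqref{eq:qbd} with
\begin{equation}\label{eq:blocks}
\begin{aligned}
A_1&=2sI,&A_0&=Q_t-A_1-A_{-1},\\
A_{-1}&=sI+E,\qquad&\widehat A_0&=Q_t-A_1.
\end{aligned}
\end{equation}
Here $E$ has a single nonzero entry, equal to $1$, in the diagonal position of the origin. The matrix $\mathcal Q_{t,s}$ is an elliptic walk in $\N^3$ whose width does not depend on $t$ or $s$, and its blocks are BQT matrices on $\N^2$.

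Recall that $G(x,y)$ is the probability that the process, started at level $1$ in phase $x$, reaches level $0$ and does so for the first time in phase $y$ \cite{lr}. For $\Lambda>\|A_0\|_\infty$ put $B_{\pm1}=A_{\pm1}/\Lambda$ and $B_0=I+A_0/\Lambda$. Let $G_n$ be the sum of the products $B_{i_1}\cdots B_{i_l}$, $l\le n$, for which the partial sums of $i_1,\ldots,i_l$ first reach $-1$ at the last index. This matrix accounts for the passages that take at most $n$ steps of the uniformized chain. It is BQT, and it increases entrywise to $G$.

\begin{lemma}\label{lem:drift}
\begin{itemize}
\item[\rm(i)] The walk $\mathcal Q_{t,s}$ is positive recurrent if $s<p(t)$, and transient if $s>p(t)$.
\item[\rm(ii)] If $s\le p(t)$, then $G\one=\one$.
\item[\rm(iii)] If $G\in\QT$, then its symbol satisfies $|g(1,1)|\le1/2$.
\item[\rm(iv)] We have $G\in\QT$ if and only if $s>p(t)$.
\end{itemize}
\end{lemma}
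\begin{proof}
The phase $X(\tau)$ is a positive recurrent Markov chain with generator $Q_t$. Let $\Theta(\tau)$ be the time that it spends at the origin up to time $\tau$. Take Poisson processes $\Pi_1,\Pi_2,\Pi_3$ of rates $2s$, $s$, $1$, independent of each other and of $X$, and set
\[
Y(\tau)=\Pi_1(\tau)-\Pi_2(\tau)-\Pi_3(\Theta(\tau)).
\]
The level has the increments of $Y$, except that downward steps at level $0$ are suppressed. If $T$ is the first time at which $Y=-1$, then $G(x,y)=\mathbb P_x(T<\infty,\,X(T)=y)$. By the ergodic theorem, $Y(\tau)/\tau\to s-p(t)$ almost surely. In particular the walk is transient if $s>p(t)$.

The successive entrances of $X$ into the origin cut the path into independent, identically distributed cycles of finite mean length $\mu$. Let $\xi_k$ and $\eta_k$ be the increments of $Y$ and of $\Pi_1$ over cycle $k$. They are integrable, and $\mathbb E\xi_k=\mu(s-p(t))$. The levels $\ell_k$ at the ends of the cycles form an irreducible Markov chain with $\ell_k\le\max(\ell_{k-1}+\xi_k,\eta_k)$. Its drift at level $\ell$ is at most $\mathbb E\max(\xi_1,\eta_1-\ell)$, which is finite and tends to $\mathbb E\xi_1$ as $\ell\to\infty$. If $s<p(t)$, this chain is positive recurrent by Foster's criterion, and so is $\mathcal Q_{t,s}$ by Wald's identity. This proves (i).

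If $s\le p(t)$, the sums of the $\xi_k$ form a nondegenerate random walk with nonpositive mean, whose lower limit is $-\infty$. Hence $T<\infty$ almost surely from every phase, which is (ii).

For (iii), let $\psi$ be the symbol of $Q_t$. By ellipticity, $\mathrm{Re}\,\psi(z)<0$ for $z\in\mathbb T^2$, $z\ne(1,1)$. By Lemma \ref{lem:alg}, the function $g$ is continuous on $\mathbb T^2$, satisfies $|g|\le\|G\|_\infty\le1$, and solves
\[
2sg^2+(\psi-3s)g+s=0.
\]
In particular $g$ does not vanish. For $z\ne(1,1)$ we get $3s|g|<|\psi-3s|\,|g|\le2s|g|^2+s$, that is, $(1-|g|)(1-2|g|)>0$. Thus $|g(z)|<1/2$, and (iii) follows by continuity.

If $s\le p(t)$ and $G\in\QT$, then (ii) and Lemma \ref{lem:alg} give $g(1,1)=1$, which contradicts (iii). Finally, assume $s>p(t)$. Let $H$ be the first time at which $X$ is at the origin, and put $\Theta^0(\tau)=\Theta(H+\tau)\ge\Theta(\tau)$. Define $Y^0$ like $Y$, with $\Theta^0$ in place of $\Theta$. Then $Y\ge Y^0$, the law of $Y^0$ does not depend on the initial phase, and $Y^0(\tau)\to\infty$ almost surely. Let $\Pi$ be a Poisson process of rate $\Lambda$, counting the steps of the uniformized chain. For every $\tau_0>0$ we have
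\[
\|G-G_n\|_\infty\le\mathbb P\Bigl(\inf_{\tau>\tau_0}Y^0(\tau)<0\Bigr)+\mathbb P\bigl(\Pi(\tau_0)>n\bigr).
\]
Letting first $n$ and then $\tau_0$ tend to infinity, we find that $G\in\QT$.
\end{proof}

The location of the roots in (iii) follows the scalar analysis of \cite{bmm}. Solutions that are stochastic without being quasi-Toeplitz already occur in the quarter plane, and they motivate the extended class of \cite{bmmr}. In the octant, one cannot tell when they occur.

In the next two theorems $Q_t$ is the family of Theorem \ref{thm:sign}, and $(t,s)$ ranges over the rational pairs with $0\le t\le1$ and $s>0$.

\begin{theorem}\label{thm:octant}
For the elliptic walks $\mathcal Q_{t,s}$ in $\N^3$ defined by \eqref{eq:blocks}, the pairs giving a positive recurrent walk and the pairs giving a transient walk are recursively inseparable. In particular, positive recurrence and recurrence are both undecidable. It is also undecidable whether the minimal nonnegative solution $G$ of \eqref{eq:qme} belongs to $\QT$.
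\end{theorem}
\begin{proof}
By Lemma \ref{lem:drift}(i) and (iv), an algorithm for any of these tasks would separate the two sets of Theorem \ref{thm:sign}(ii).
\end{proof}

By Theorem \ref{thm:sign}(i), there is a procedure that gives the right answer whenever $s\ne p(t)$ and runs forever otherwise. Inseparability means that no computable time limit can be imposed on any such procedure. The difficulty is therefore felt also by the noncritical instances, as the following result makes explicit.

\begin{theorem}\label{thm:size}
Let $\omega(t,s)$ be any computable function, defined on all the pairs, with positive integer values.
\begin{itemize}
\item[\rm(i)] There is a pair such that $G\in\QT$, but $\|G-B\|_\infty>1/5$ for every BQT matrix $B$ of width $\omega(t,s)$.
\item[\rm(ii)] There is a pair such that $\mathcal Q_{t,s}$ is positive recurrent, but the levels $0,\ldots,\omega(t,s)$ have total stationary probability less than $1/2$.
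\end{itemize}
\end{theorem}
\begin{proof}
Write $\omega=\omega(t,s)$ and $x=(\omega,\omega)$. Suppose that (i) fails. If $s>p(t)$, there is a BQT matrix $B$ of width $\omega$, with symbol $b$, such that $\|G-B\|_\infty\le1/5$. By Lemmas \ref{lem:alg} and \ref{lem:drift}(iii),
\[
(G\one)(x)\le b(1,1)+\frac15\le|g(1,1)|+\frac25\le\frac9{10}.
\]
If $s\le p(t)$, then $(G\one)(x)=1$. For rational $\Lambda$ the numbers $(G_n\one)(x)$ are rational and computable, and they increase to $(G\one)(x)$. Search in parallel for an $n$ with $(G_n\one)(x)>9/10$ and for an approximation of $p(t)$ that certifies $s>p(t)$. Exactly one search ends, so we decide whether $s>p(t)$. This contradicts Theorem \ref{thm:sign}(ii).

For (ii), let $s<p(t)$. Denote by $\beta_n$ the stationary probability of level $n$, and by $\beta_n^0$ that of level $n$ with the phase at the origin. Then $\sum_n\beta_n^0=p(t)$. The balance of the flows between consecutive levels reads
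\[
2s\beta_n=s\beta_{n+1}+\beta_{n+1}^0.
\]
Hence $\beta_{n+1}\le2\beta_n$, and summing over $n$ gives $p(t)-s=s\beta_0+\beta_0^0\ge s\beta_0$. Therefore $\sum_{n\le\omega}\beta_n\le2^{\omega+1}(p(t)-s)/s$. If (ii) fails, then $p(t)-s$ is always either nonpositive or at least $2^{-\omega-2}s$. Computing $p(t)$ within $2^{-\omega-4}s$ distinguishes the two cases, which again contradicts Theorem \ref{thm:sign}(ii).
\end{proof}

\begin{remark}\rm
Taking $\varphi_k(t)=t^{k!}$ in Lemma \ref{lem:poly} and applying Theorem \ref{thm:gap}, we get a family \eqref{eq:blocks} whose stability boundary $s=p(t)$ is the graph of a differentially transcendental function.
\end{remark}

\begin{remark}\rm
The number $s-p(t)$ is a drift averaged over a two-dimensional induced chain. For an elliptic walk in $\N^2$ with rational rates, the induced chains live on $\N$, and after grouping states they are QBD processes with finitely many phases. The corresponding drifts are real algebraic numbers, whose signs can be computed by quantifier elimination. So three is the first dimension in which the sign of an induced drift can be undecidable.
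\end{remark}

\begin{remark}\rm
Partition $\N^d$ into cubes whose side is the width of the walk. The walk becomes a Markov-modulated walk with unit jumps, whose rates depend on the cube only through the set of its zero coordinates. By ellipticity, the modulated walk without boundaries is irreducible. Hence Theorem \ref{thm:sign} and the statements on recurrence in Theorem \ref{thm:octant} also hold for two- and three-dimensional QBD processes of this kind, with a fixed number of modulating states.
\end{remark}

\section{Conclusion}\label{sec:conc}
A factorization in the algebra of banded quasi-Toeplitz matrices places the record of any computation inside the stationary distribution of an elliptic walk in the quarter plane. For large enough bounded jumps, this rules out an exact solution from which equalities could be decided, and an effective classification of the generating functions. In the octant it rules out a terminating test for stability or for the quasi-Toeplitz structure of $G$, together with computable a priori bounds on the size of banded approximations of $G$.

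We have not tried to minimize the width, and the smallest jump size at which undecidability appears is left open. Our construction needs long jumps in both coordinates of the quarter plane and uses the freedom to choose the boundary rates. It does not cover equation \eqref{eq:qme} with one-level scalar coefficients, or walks whose boundary behavior is determined by the interior rates.

\end{document}
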